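# Optimal Complexity of the Nonconvex Proximal Incremental Aggregated Gradient Method under Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear convergence of the proximal incremental aggregated gradient (PIAG) method on nonconvex problems rests on two assumptions of Luo and Tseng: an error bound with constant $\kappa$, and a distance $\delta$ between stationary points with different values. The known results are asymptotic. We determine the minimax complexity under these assumptions for every $\kappa$ above an absolute constant. With smoothness $L$, initial gap $\Delta$ and delays at most $\tau$, the number of iterations needed to find an $\varepsilon$-stationary point has order
$$
(\tau+1)\,\frac{\kappa^2\Delta}{\sigma}\,\log\Big(1+\frac{L\sigma}{\kappa^2\varepsilon^2}\Big),\qquad \sigma=\min\Big\{\Delta,\frac{L\delta^2}{\kappa}\Big\}.
$$
PIAG attains this order, and no randomized method improves it. As $\delta\to0$, the expression tends to $(\tau+1)L\Delta/\varepsilon^2$, so the error bound alone gives no speed-up. Some restriction on $\kappa$ is necessary: for smooth problems with a global error bound and $\kappa<\sqrt2$, we give a linearly convergent method that needs no separation.

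## 1 Introduction

Many problems in learning, signal processing and distributed computation have the form
$$
\min_{x\in\mathbb R^d}F(x):=\sum_{i=1}^Nf_i(x)+h(x),\tag{1}
$$
with smooth, possibly nonconvex components $f_i$ and a convex regularizer $h$. When the component gradients cannot all be refreshed at every iteration, the PIAG method uses stored ones:
$$
g_k=\sum_{i=1}^N\nabla f_i(x_{k-\tau_k^i}),\qquad x_{k+1}=\operatorname{Prox}_{\alpha h}(x_k-\alpha g_k).\tag{2}
$$
The delays $\tau_k^i$ are at most $\tau$. Forward-backward splitting is the case $\tau=0$.

On the convex side, PIAG has global guarantees. Linear rates under strong convexity were proved in [3, 16] and sharpened in [9]. The relation between error bounds and quadratic growth is explained in [7].

On the nonconvex side, a standard route to linear convergence is that of Luo and Tseng [12]. It combines an error bound for the stationary set with a separation assumption on stationary values. It was applied to incrementally updated gradients in [15], to extrapolated proximal gradient steps in [18], and to PIAG by Peng, Zhang and Zhang [13], who remark that their rate is far from tight. Li and Pong [11] showed that the two assumptions together imply the Kurdyka–Łojasiewicz (KL) inequality with exponent $1/2$. Later work localizes the separation assumption [17], or avoids it by measuring distance to a level set [20].

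The linear rates obtained from the Luo–Tseng assumptions begin at an unspecified iteration. They leave open how much work these assumptions save, and which of the two assumptions saves it.

**Main contribution.** We answer both questions.

First, we bound the total number of PIAG iterates that are not $\varepsilon$-stationary (Theorem 1). The stepsize depends only on $L$ and $\tau$.

Then we prove a matching lower bound for all randomized methods, provided $\kappa$ exceeds an absolute constant (Theorem 2). Apart from the factor $\tau+1$, the complexity has three regimes.

| Regime | Order of the complexity |
|---|---|
| $L\sigma\le\kappa^2\varepsilon^2$, including $\delta=0$ | $L\Delta/\varepsilon^2$ |
| $L\sigma>\kappa^2\varepsilon^2$ and $L\delta^2<\kappa\Delta$ | $\dfrac{\kappa^3\Delta}{L\delta^2}\log\Big(1+\dfrac{L^2\delta^2}{\kappa^3\varepsilon^2}\Big)$ |
| $L\sigma>\kappa^2\varepsilon^2$ and $L\delta^2\ge\kappa\Delta$ | $\kappa^2\log\Big(1+\dfrac{L\Delta}{\kappa^2\varepsilon^2}\Big)$ |

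The first row is the complexity with no error bound at all. The second shows that the separation distance affects the coefficient of $\log(1/\varepsilon)$, so its cost cannot be absorbed into a fixed burn-in period.

Finally, we examine the error bound by itself. Every lower bounded smooth function extends, with one more variable, to a function that satisfies a global error bound and has the same iterates (Theorem 3). Hence PIAG need not converge without separation. In contrast, for smooth problems with a global error bound and $\kappa<\sqrt2$, a method that takes both ascent and descent steps converges linearly (Theorem 4).

The closest lower bounds are the $\varepsilon^{-2}$ bound of Carmon et al. [6] and the bounds under the Polyak–Łojasiewicz condition in [19, 14]. That condition corresponds to an error bound for the set of global minimizers [10], so it permits only one stationary value.

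We borrow randomly hidden chains from [6], geometrically varying scales from [19], and the treatment of delayed information from [1]. A sequence of saddles was used to slow gradient descent in [8]. The new device here is a family of hidden stationary sets, which enforce the error bound everywhere while remaining invisible to the method. The upper bound integrates a KL-type inequality, in the spirit of [2], across many stationary values.

Section 2 fixes the notation and assumptions, Section 3 contains the results and proofs, and Section 4 lists what remains open.

## 2 Notations & Assumptions

Norms are Euclidean, $t_+=\max\{t,0\}$, and $C$ denotes an absolute constant that may change between occurrences. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write
$$
f=\sum_if_i,\qquad \partial F=\nabla f+\partial h,\qquad \operatorname{Prox}_h(y)=\arg\min_x\Big\{h(x)+\tfrac12\|x-y\|^2\Big\}.
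$$
The stationary set is $\mathcal X=\{x:0\in\partial F(x)\}$. It is closed, being the zero set of the continuous residual
$$
r(x)=x-\operatorname{Prox}_{h/L}\big(x-\nabla f(x)/L\big).
$$
A point $x$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\partial F(x))\le\varepsilon$.

We use the following quantitative form of the assumptions in [13].

- **A0.** $F(x_0)-\inf F\le\Delta$, where $0<\Delta<\infty$.
- **A1.** Each $f_i$ is $L_i$-smooth, and $L=\sum_iL_i>0$.
- **A2.** The function $h$ is proper, closed and convex.
- **A3.** The delays lie in $\{0,\dots,\tau\}$. We set $x_k=x_0$ for $k<0$.
- **A4. (Error bound)** There are $\kappa\ge1$ and $\eta\in(0,\infty]$ such that $\operatorname{dist}(x,\mathcal X)\le\kappa\|r(x)\|$ whenever $\|r(x)\|<\eta$ and $F(x)\le F(x_0)$.
- **A5. (Separation)** If $x,y\in\mathcal X$ and $F(x)\ne F(y)$, then $\|x-y\|\ge\delta$.

We call A4 *global* if its inequality holds at every $x$. Since A5 survives a decrease of $\delta$, we always take $\delta\le\kappa\eta$. The choice $\delta=0$ removes A5.

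Under A1 and A2, every $\xi\in\partial F(x)$ satisfies
$$
\|r(x)\|\le\frac{\|\xi\|}{L},\qquad F(y)\ge F(x)+\langle\xi,y-x\rangle-\frac L2\|y-x\|^2\quad\text{for all }y.\tag{3}
$$
The first inequality follows from $x=\operatorname{Prox}_{h/L}(x+(\xi-\nabla f(x))/L)$ and nonexpansiveness of the proximal map. The second follows from smoothness of $f$ and convexity of $h$.

Put $\nu=\tau+1$ and $\Phi(t)=\log(1+t)/t$, with $\Phi(0)=1$. Define
$$
\sigma=\min\Big\{\Delta,\frac{L\delta^2}\kappa\Big\},\qquad T(\varepsilon)=\nu\,\frac{L\Delta}{\varepsilon^2}\,\Phi\Big(\frac{L\sigma}{\kappa^2\varepsilon^2}\Big).\tag{4}
$$
For $\sigma>0$ this is the expression in the abstract. The function $\Phi$ is decreasing, and for $t\ge0$ and $c\ge1$,
$$
\Phi(ct)\ge\frac{\Phi(t)}c,\qquad\Phi(1+t)\ge\frac{\Phi(t)}2,\qquad\Phi(t)\ge\frac1{1+t}.\tag{5}
$$

## 3 Convergence Analysis

We begin with a descent property that absorbs the delays. Let $d_k=x_{k+1}-x_k$ and
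$$
S_k=\sum_{j=0}^{\tau}\|d_{k-j}\|^2,\qquad\rho_k=\big(\nu^2\|d_k\|^2+\nu S_k\big)^{1/2},\qquad V_k=F(x_k)+L\sum_{j=1}^\tau(\nu-j)\|d_{k-j}\|^2.
$$

**Lemma 1.** *Assume A0–A3 and let $\alpha=1/(2L\nu)$. For every $k\ge0$:*

*(i) $V_k-V_{k+1}\ge L\rho_k^2/(2\nu)$;*

*(ii) $\operatorname{dist}(0,\partial F(x_{k+1}))\le3L\rho_k$;*

*(iii) $0\le V_{k+1}-F(x_{k+1})\le L\rho_k^2$.*

*Proof.* By (2), $-g_k-d_k/\alpha\in\partial h(x_{k+1})$. Also $\|g_k-\nabla f(x_k)\|\le L\sum_{j=1}^\tau\|d_{k-j}\|$. Convexity of $h$, smoothness of $f$ and Young's inequality give
$$
\begin{aligned}
F(x_{k+1})-F(x_k)&\le\langle\nabla f(x_k)-g_k,d_k\rangle-\Big(\frac1\alpha-\frac L2\Big)\|d_k\|^2\\
&\le-\frac{3L\nu}2\|d_k\|^2+\frac L2\sum_{j=1}^\tau\|d_{k-j}\|^2.
\end{aligned}
$$
From $k$ to $k+1$, the second term of $V_k$ changes by $L\tau\|d_k\|^2-L\sum_{j=1}^\tau\|d_{k-j}\|^2$. Adding the two changes proves (i).

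The vector $\nabla f(x_{k+1})-g_k-d_k/\alpha$ belongs to $\partial F(x_{k+1})$. Its norm is at most $L\sqrt{\nu S_k}+2L\nu\|d_k\|\le3L\rho_k$, which proves (ii). Statement (iii) follows from $0\le V_{k+1}-F(x_{k+1})\le L\nu S_k$. ∎

In particular, $F(x_k)\le V_k\le V_0=F(x_0)$, and the total decrease of $V_k$ is at most $\Delta$.

Call an index $k$ *near* if $\rho_k<\delta/(12\kappa)$, and *far* otherwise. The next lemma attaches a stationary value to each near index and shows that changing this value is expensive.

**Lemma 2.** *Assume A0–A5 with $\delta>0$, and let $\alpha=1/(2L\nu)$. For near $k$, let $\bar x_k$ be a projection of $x_{k+1}$ onto $\mathcal X$, and put $\zeta_k=F(\bar x_k)$. Then:*

*(i) $|V_{k+1}-\zeta_k|\le15L\kappa^2\rho_k^2$;*

*(ii) along the near indices, $\zeta_k$ changes at most $72\Delta/\sigma$ times.*

*Proof.* For near $k$, Lemma 1(ii) and (3) give $\|r(x_{k+1})\|\le3\rho_k<\eta$. By A4, the projection exists and
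$$
\|x_{k+1}-\bar x_k\|\le3\kappa\rho_k<\delta/4.
$$
Applying (3) at $x_{k+1}$ and at $\bar x_k$ yields
$$
|F(x_{k+1})-\zeta_k|\le9L\kappa\rho_k^2+\tfrac92L\kappa^2\rho_k^2.
$$
Together with Lemma 1(iii), this proves (i).

Let $k<k'$ be consecutive near indices with $\zeta_k\ne\zeta_{k'}$. By A5, $\|x_{k'+1}-x_{k+1}\|\ge\delta/2$. Since $\|d_{k'}\|\le\rho_{k'}\le\delta/12$, we obtain $\sum_{k<j<k'}\|d_j\|\ge\delta/3$. The indices in this sum are far, and $\rho_j\ge\nu\|d_j\|$. Therefore
$$
\sum_{k<j<k'}(V_j-V_{j+1})\ge\frac L2\sum_{k<j<k'}\rho_j\|d_j\|\ge\frac{L\delta^2}{72\kappa}\ge\frac\sigma{72}.
$$
Different changes of $\zeta_k$ use disjoint sets of indices, so (ii) follows. ∎

**Theorem 1.** *Assume A0–A5 and let $\alpha=1/(2L\nu)$. Then:*

*(i) for every $\varepsilon>0$, at most $C\,T(\varepsilon)$ of the iterates $x_1,x_2,\dots$ fail to be $\varepsilon$-stationary;*

*(ii) if $\delta>0$, then $\sum_k\|x_{k+1}-x_k\|\le C\kappa\Delta/\sqrt{L\sigma}$, and $\{x_k\}$ converges to a stationary point.*

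*Proof.* Call $k$ *active* if $3L\rho_k>\varepsilon$. By Lemma 1(ii), it suffices for (i) to count the active indices. Lemma 1(i) bounds their number by $18\nu L\Delta/\varepsilon^2$, which settles the case $\delta=0$.

Let $\delta>0$ and $\beta=\kappa^2\varepsilon^2/L$. Then
$$
T(\varepsilon)=\nu\kappa^2\frac\Delta\beta\,\Phi\Big(\frac\sigma\beta\Big),
$$
and $\beta\le9L\kappa^2\rho_k^2$ for every active $k$.

A far index satisfies $\sigma\le L\delta^2\le144L\kappa^2\rho_k^2$. Thus a far active index satisfies
$$
\beta+\sigma\le306\,\nu\kappa^2(V_k-V_{k+1}).
$$
By (5), there are at most $306\,T(\varepsilon)$ such indices.

By Lemma 2(ii), the near indices split into $M\le73\Delta/\sigma$ groups, on each of which $\zeta_k$ is constant. Let $k$ be active in a group with value $\zeta$. For $v\in[V_{k+1},V_k]$, Lemmas 1(i) and 2(i) give
$$
\beta+|v-\zeta|\le24L\kappa^2\rho_k^2+(V_k-V_{k+1})\le49\,\nu\kappa^2(V_k-V_{k+1}).
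$$
Consequently,
$$
1\le49\,\nu\kappa^2\int_{V_{k+1}}^{V_k}\frac{dv}{\beta+|v-\zeta|}.\tag{6}
$$

The intervals $[V_{k+1},V_k]$ have disjoint interiors. Let $\Delta_m$ be their total length in group $m$, so that $\sum_m\Delta_m\le\Delta$. Among sets of this length, the integral is largest on an interval centered at $\zeta$. Hence the integrals in group $m$ sum to at most $2\log(1+\Delta_m/\beta)$. By concavity and (5),
$$
\sum_{m=1}^M\log\Big(1+\frac{\Delta_m}\beta\Big)\le\frac\Delta\beta\,\Phi\Big(\frac\Delta{M\beta}\Big)\le73\,\frac\Delta\beta\,\Phi\Big(\frac\sigma\beta\Big).
$$
Summing (6) completes the proof of (i).

For (ii), integrate the count of active indices and use $\int_0^\infty\log(1+c^2/\varepsilon^2)\,d\varepsilon=\pi c$:
$$
\sum_k\|d_k\|\le\frac1\nu\sum_k\rho_k\le\frac C{L\nu}\int_0^\infty T(\varepsilon)\,d\varepsilon\le\frac{C\kappa\Delta}{\sqrt{L\sigma}}.
$$
Thus $\{x_k\}$ converges. Its limit is stationary because $\|r(x_{k+1})\|\le3\rho_k\to0$. ∎

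We now construct functions on which this bound cannot be improved. Their variables form a chain of sites that a method must switch on one after another. Certain links of the chain can be disabled by an additional hidden variable. This creates stationary points close to the method's path that the method cannot find.

Consider *sites* $0,1,\dots,n$, where *link* $j$ joins sites $j-1$ and $j$. Each site $j\ge1$ has a length $\ell_j$ and a slope $s_j$. The links in a set $\mathcal E$ are called *exits*. Deleting the exits splits the sites into *segments*. Each segment has one distinguished site, its *anchor*, and site $0$ is an anchor.

For $j\notin\mathcal E$, let $J_j$ be the set of sites in the segment of link $j$ that this link separates from the anchor. Given $K\ge1$, these data form a *$K$-profile* if:

- **P1.** $1\le s_j\le\ell_j\le Ks_j$, and the ratios $\ell_{j+1}/\ell_j$ and $s_{j+1}/s_j$ lie in $[1/2,2]$.
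- **P2.** $\sum_{i\in J_j}\ell_i^2\le4K^2s_j^2$ for every $j\notin\mathcal E$.

The *cost* of the profile is $\sum_j\ell_js_j$.

For $a\ge0$ and $z\in\mathbb R^D$, define
$$
\begin{aligned}
U(a)&=\int_0^a\big(\min\{1,t-1,4-t\}\big)_+dt,& P(a)&=\int_0^a\big(\min\{1,t-2,17-t\}\big)_+dt,\\
B(a)&=1-4\int_0^a\big(\min\{t-2,3-t\}\big)_+dt,& Q(z)&=(\|z\|-10)_+^2.
\end{aligned}
$$
Thus $U$ rises from $0$ to $2$ on $[1,4]$, and $P$ rises from $0$ to $14$ on $[2,17]$. The function $B$ falls from $1$ to $0$ on $[2,3]$, with $|B'|\le2$.

The variable $x$ has a block $x^j\in\mathbb R^D$ for each site $j\ge1$ and a block $\hat x^j\in\mathbb R^D$ for each exit $j$. Fix vectors $u_j,\hat u_j\in\mathbb R^D$ of norm $5$. Put $a_0=0$ and
$$
z_j=x^j/\ell_j,\qquad a_j=\|z_j-u_j\|,\qquad\hat z_j=\hat x^j/\ell_j,\qquad\hat a_j=\|\hat z_j-\hat u_j\|.
$$
Let $\psi_j=U(\hat a_j)$ for $j\in\mathcal E$, and $\psi_j=2$ otherwise. With $\theta=1/600$ and
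$$
w_j=B(a_{j-1})P(a_j)+B(a_j)P(a_{j-1}),
$$
define
$$
\phi(x)=\sum_{j=1}^n\ell_js_j\big[U(a_j)+Q(z_j)+\theta\psi_jw_j\big]+\sum_{j\in\mathcal E}\ell_js_jQ(\hat z_j).\tag{7}
$$

**Lemma 3.** *There is an absolute constant $C_1\ge3$ such that the following hold for every $K$-profile:*

*(i) $\phi$ is nonnegative and $C_1$-smooth, and $\phi(0)\le3\sum_j\ell_js_j$;*

*(ii) if $a_n\ge4$ and $\hat a_j\ge4$ for all exits $j$, then $\|\nabla\phi(x)\|\ge1/C_1$;*

*(iii) two stationary points with different values are at distance at least $\ell_j$ for some anchor $j\ne0$;*

*(iv) every $x$ is within distance $C_1K\|\nabla\phi(x)\|$ of a stationary point.*

*Proof.* The functions $U,P,B$ are bounded, have bounded Lipschitz derivatives, and are constant on $[0,1]$. The function $Q$ is $2$-smooth. By P1, each summand of (7) with index $j$ is therefore $Cs_j/\ell_j$-smooth, and $s_j/\ell_j\le1$. Each block occurs in at most two summands, so $\phi$ is $C$-smooth. At $x=0$ we have $a_j=5$ for $j\ge1$, and $w_j=0$ for $j\ge2$. This proves (i).

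*Gradient estimates.* Define
$$
\mu_j=\frac{\|\nabla_{x^j}\phi\|}{s_j},\qquad\hat\mu_j=\frac{\|\nabla_{\hat x^j}\phi\|}{s_j},\qquad m_j=\mu_{j-1}+\mu_j+\hat\mu_j.
$$
Here and below, terms referring to absent blocks or links are zero. By P1,
$$
\sum_js_j^2m_j^2\le C\|\nabla\phi\|^2.\tag{8}
$$

The vector $\nabla_{x^j}\phi/s_j$ equals $\nabla Q(z_j)$ plus a scalar multiple of the unit vector along $z_j-u_j$. The only negative contributions to this scalar contain $B'(a_j)$. They total at most $280\theta<1/2$, and they occur only where $U'(a_j)=1$. The scalar is therefore nonnegative. Also $\langle z_j-u_j,\nabla Q(z_j)\rangle\ge0$, so the two parts of the gradient cannot cancel. We obtain
$$
\mu_j\ge\frac{U'(a_j)}2+\frac\theta4P'(a_j)\big[\psi_jB(a_{j-1})+\psi_{j+1}B(a_{j+1})\big],\qquad\mu_j\ge(\|z_j\|-10)_+.\tag{9}
$$
In the same way, for each exit,
$$
\hat\mu_j\ge\theta w_jU'(\hat a_j),\qquad\hat\mu_j\ge(\|\hat z_j\|-10)_+.\tag{10}
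$$

Call site $j$ *on* if $a_j<5/2$, and *off* otherwise. For $j\ge1$, the corresponding *zones* are
$$
\{z:\|z-u_j\|\le1\}\qquad\text{and}\qquad\{z:\|z-u_j\|\ge4,\ \|z\|\le10\}.
$$
Both lie in the ball of radius $10$ about the origin. The distance from $z_j$ to the zone of its state is at most $\frac32U'(a_j)$ when $a_j\le4$, and equals $(\|z_j\|-10)_+$ otherwise. Hence
$$
\operatorname{dist}(z_j,\text{zone of its state})\le3\mu_j.\tag{11}
$$

Call a link a *wall* if its endpoints have different states. We claim that
$$
m_j\ge\frac{\theta\psi_j}4\ \text{ at every wall},\qquad(\hat a_j-1)_+\le Cm_j\ \text{ at every wall that is an exit}.\tag{12}
$$
The first inequality is immediate if $m_j\ge1/2$. If $m_j<1/2$, then (9) shows that the on endpoint has $a<2$ and the off endpoint has $3<a<16$. Thus $B=1$ at the former, while $P'=1$ and $P\ge1/2$ at the latter. Applying (9) to the off endpoint proves the first inequality. In this case we also have $w_j\ge1/2$.

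For the second inequality, suppose first that $m_j\ge\theta/8$. Then $\hat a_j\le15+\hat\mu_j\le Cm_j$. If $m_j<\theta/8$, the first inequality gives $\psi_j<1/2$, so $\hat a_j<2$. Then (10) gives $(\hat a_j-1)_+=U'(\hat a_j)\le2m_j/\theta$.

Under the hypotheses of (ii), site $0$ is on, site $n$ is off, and every $\psi_j$ equals $2$. There is a wall, so (8) and (12) prove (ii).

*The stationary set.* By (10)–(12), a stationary point has three properties:

- every $z_j$ lies in the zone of its state;
- every $\hat z_j$ has norm at most $10$;
- every wall $j$ is an exit with $\hat a_j\le1$.

Conversely, these properties imply stationarity. The gradients of the terms $U(a_j)$ and $Q$ vanish. At a link that is not a wall, $w_j$ vanishes in a neighborhood. At a wall, $\psi_j$ and its gradient vanish.

The value at such a point is $2\sum_{j\text{ off}}\ell_js_j$, and the state is constant on each segment. Two stationary points with different values therefore disagree at some anchor $j\ne0$. The two zones are at least $3$ apart, which proves (iii).

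*The error bound.* Given $x$, assign to every site the state of its anchor. Let $I$ be the set of sites whose state changes. Each site in $I$ belongs to $J_j$ for some wall $j\notin\mathcal E$ of the original pattern. At such a wall $m_j\ge\theta/2$, so P2 gives
$$
\sum_{i\in I}\ell_i^2\le CK^2\sum_js_j^2m_j^2.\tag{13}
$$

Move each $z_j$ to the nearest point of its new zone. By (11), the displacement is at most $3\mu_j$, plus $20$ if $j\in I$.

Next consider an exit $j$. If it is not a wall of the new pattern, project $\hat z_j$ onto the ball of radius $10$. This moves it by at most $\hat\mu_j$. If it is a wall of the new pattern, project $\hat z_j$ onto $\{\hat a_j\le1\}$. By (12), this moves it by at most $Cm_j$ when $j$ was already a wall. Otherwise an endpoint of $j$ lies in $I$, and the displacement is at most $20+\hat\mu_j$.

The resulting point has the three properties above, so it is stationary. By P1, (13) and (8), its squared distance from $x$ is at most
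$$
C\sum_j\ell_j^2m_j^2+C\sum_{i\in I}\ell_i^2\le CK^2\sum_js_j^2m_j^2\le CK^2\|\nabla\phi(x)\|^2.
$$
This proves (iv). ∎

It remains to fit many sites into a given cost while keeping the anchors long.

**Lemma 4.** *Let $K\ge1$, $H\ge3$ and $\bar\delta\ge0$. There is a $K$-profile of cost at most $H$ such that $\ell_j\ge\bar\delta$ at every anchor $j\ne0$, and*
$$
n\ge\max\Big\{2,\ \frac H{104}\,\Phi\Big(\frac{\min\{H,\bar\delta^2/K\}}{K^2}\Big)\Big\}.
$$

*Proof.* For $S\ge1$, define the *ramp of size $S$* by
$$
\ell_j=s_j=(1+K^{-2})^{(j-1)/2},\qquad1\le j\le q.
$$
Here $q$ is the largest integer for which the cost $K^2((1+K^{-2})^q-1)$ is at most $S$. Then $q\ge1$ and $q+1>K^2\log(1+S/K^2)$. Consequently,
$$
q\ge\frac S2\,\Phi\Big(\frac S{K^2}\Big),\qquad\sum_{i\le j}\ell_i^2\le2K^2s_j^2\quad(j\le q).\tag{14}
$$

Take $S=K^2+\bar\delta^2/K$. As long as the last length is below $\bar\delta$, extend the ramp by
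$$
\ell_{j+1}=2\ell_j,\qquad s_{j+1}=\max\{s_q,\ell_{j+1}/K\}.
$$
The extended sequence satisfies P1 and $\sum_{i\le j}\ell_i^2\le4K^2s_j^2$.

The added lengths form a geometric sequence bounded by $2\bar\delta$, so they cost at most $4\bar\delta s_q+6\bar\delta^2/K$. Since $s_q^2\le2S/K^2$ and $\bar\delta^2\le KS$, the whole sequence costs at most $13S$.

A *hill* is this sequence followed by its reverse, with the first of the two middle sites as anchor. It costs at most $26S$, its internal links satisfy P2, and its anchor has length at least $\bar\delta$.

Suppose $H\ge26S$. Concatenate $\lfloor H/(26S)\rfloor$ hills, and make the link entering each hill an exit. By (14) and (5),
$$
n\ge\frac H{52}\,\Phi\Big(\frac S{K^2}\Big)\ge\frac H{104}\,\Phi\Big(\frac{\bar\delta^2}{K^3}\Big).
$$
This is the required bound, because $\bar\delta^2/K\le H$.

Suppose $H<26S$. Use the ramp of size $H$ in reverse order, with no exits. Its only anchor is site $0$. By (14), it satisfies P2 and $n\ge\frac H2\Phi(H/K^2)$. Moreover, (5) gives $\Phi(H/K^2)\ge\frac1{52}\Phi(\bar\delta^2/K^3)$. The required bound follows for either value of the minimum.

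A hill has at least two sites, and so does a ramp of size at least $3$. ∎

A *$\tau$-delayed method* starts at $x_0=0$. It chooses $x_{k+1}$ as an arbitrary measurable function of a random seed and of all component values and gradients at $x_0,\dots,x_{\max\{0,k-\tau\}}$. This is the information available when every delay in A3 equals $\tau$. The method may know all the constants in A0–A5.

**Theorem 2.** *There are absolute constants $\kappa_0,c>0$ with the following property. Let $L,\Delta>0$, $\tau\ge0$, $\kappa\ge\kappa_0$, $\delta\ge0$, and let $\varepsilon>0$ satisfy $\varepsilon^2\le cL\Delta$. For every $\tau$-delayed method there is a problem (1) with $h=0$ such that:*

*(i) A0–A5 hold, and A4 is global;*

*(ii) with probability at least $9/10$, no iterate $x_k$ with $k\le c\,T(\varepsilon)$ is $\varepsilon$-stationary.*

*Proof.* Put $\kappa_0=C_1^2$ and
$$
K=\frac\kappa{C_1^2},\qquad\lambda=\frac{2C_1^2\varepsilon}L,\qquad H=\frac\Delta{L\lambda^2},\qquad\bar\delta=\frac\delta\lambda.
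$$
For small enough $c$ we have $H\ge3$. Take the profile of Lemma 4 and set
$$
f(x)=\frac{L\lambda^2}{C_1}\,\phi(x/\lambda),\qquad f_i=f/N.
$$
Lemma 3(i), (iii) and (iv) give statement (i) for every choice of the vectors $u_j,\hat u_j$. Moreover,
$$
H=\frac{L\Delta}{4C_1^4\varepsilon^2},\qquad\frac{\min\{H,\bar\delta^2/K\}}{K^2}\le C_1^2\,\frac{L\sigma}{\kappa^2\varepsilon^2}.
$$
By Lemma 4 and (5), $(n-1)\nu\ge c\,T(\varepsilon)$ for small enough $c$.

At any point covered by Lemma 3(ii), the rescaled gradient has norm at least $2\varepsilon$. It therefore suffices to consider a $\tau$-delayed method applied to $\phi$, and to prove that with probability at least $9/10$,
$$
\begin{aligned}
a_j(x_k)&>4&&\text{for }1\le j\le n,\ k\le(j-1)\nu,\\
\hat a_j(x_k)&>4&&\text{for }j\in\mathcal E,\ k\le(n-1)\nu.
\end{aligned}\tag{15}
$$

Draw all $u_j,\hat u_j$ independently and uniformly from the sphere of radius $5$. Define $\phi_k$ from (7) by setting every $\psi_j$ to $2$, and by replacing $U(a_j)$ with $2$ and $B(a_j)$ with $0$ whenever $(j-1)\nu\ge k$. Consider the auxiliary run in which the answer at $x_k$ comes from $\phi_k$.

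No $\phi_k$ involves any $\hat u_j$. For $j\ge2$ and $k\le(j-2)\nu$, the replacements apply to sites $j-1$, $j$ and $j+1$, so $\phi_k$ does not involve $u_j$ either. The iterate $x_k$ uses only answers with index at most $\max\{0,k-\nu\}$. Thus, in each inequality of (15), the auxiliary iterate is independent of the hidden vector concerned. For site $1$ this holds because $x_0=0$.

If $\|z-u\|\le4$ and $\|u\|=5$, then $z\ne0$ and $\langle z,u\rangle\ge\frac35\|z\|\|u\|$. A uniform unit vector in $\mathbb R^D$ has inner product at least $t$ with a fixed unit vector with probability at most $e^{-Dt^2/2}$ [5]. Hence the auxiliary run violates (15) with probability at most $2n^2\nu e^{-9D/50}$. This is below $1/10$ for $D=\lceil C\log(n\nu)\rceil$.

When (15) holds, $\phi_k$ and $\phi$ agree in a neighborhood of $x_k$ for every $k\le(n-1)\nu$. By induction, the auxiliary and true runs coincide up to that index. Averaging over the hidden vectors gives a fixed choice for which (ii) holds. ∎

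Theorems 1 and 2 show that $T(\varepsilon)$ is the minimax complexity and that PIAG is optimal. For fixed $\delta>0$ and $\varepsilon\to0$, the coefficient of $\log(1/\varepsilon)$ has order
$$
\nu\kappa^2\Big(1+\frac{\kappa\Delta}{L\delta^2}\Big).
$$
Consequently, no method has a guarantee $k_0+k_1\log(1/\varepsilon)$ in which $k_1$ depends only on $\kappa$ and $\tau$, even if $k_0$ may depend on every constant in A0–A5.

The hard function in Theorem 2 depends on $\varepsilon$. The next result shows that, without A5, asymptotic convergence can also fail on a single function.

**Theorem 3.** *Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and bounded below. There is a $32L$-smooth function $\hat f:\mathbb R^{d+1}\to\mathbb R$ with $\inf\hat f=\inf f$ such that:*

*(i) $\hat f(x,0)=f(x)$ and $\nabla\hat f(x,0)=(\nabla f(x),0)$ for all $x$;*

*(ii) $\hat f$ satisfies A4 globally with $\kappa=48$.*

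*Proof.* By scaling, assume $L=1$. Put
$$
\varphi(x,t)=f(x)+t^2/2,\qquad R(x)=\|\nabla f(x)\|/4.
$$
Among the open balls in $\mathbb R^d$ with center $x$ and radius $R(x)>0$, choose a maximal disjoint family. It is countable. Denote its centers by $b_j$ and its radii by $R_j$.

The open balls $\mathcal B_j\subset\mathbb R^{d+1}$ with centers $c_j=(b_j,R_j)$ and radii $R_j$ are disjoint and miss the hyperplane $t=0$. Let $\hat f=\varphi$ outside these balls. For $p=c_j+y\in\mathcal B_j$, define
$$
\hat f(p)=\varphi(c_j)+\chi(\|y\|/R_j)\big(\varphi(p)-\varphi(c_j)\big),\qquad\chi(a)=1-(1-a)^2.
$$
Every value of $\hat f$ is a convex combination of values of $\varphi$, and $\hat f(x,0)=f(x)$. Hence $\inf\hat f=\inf f$.

We have $\|\nabla\varphi(c_j)\|=\sqrt{17}R_j$, so $\|\nabla\varphi\|\le(\sqrt{17}+1)R_j$ on $\mathcal B_j$. The factor $\chi(\|y\|/R_j)$ has gradient of norm at most $2/R_j$ and Hessian of norm at most $2/(R_j\|y\|)$. Thus, almost everywhere in $\mathcal B_j$,
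$$
\|\nabla^2\hat f\|\le1+6(\sqrt{17}+1)<32.
$$
The gradient extends continuously to $c_j$, where it vanishes, and it matches $\nabla\varphi$ on the boundary. Modifying finitely many balls therefore gives a $32$-smooth function. These functions and their gradients converge pointwise as more balls are included. So $\hat f$ is $32$-smooth and $\nabla\hat f=\nabla\varphi$ outside the balls, which proves (i).

For (ii), we show that every $p$ is within $\frac32\|\nabla\hat f(p)\|$ of a stationary point.

Suppose $p=c_j+y\in\mathcal B_j$, and let $e$ be the unit vector along $\nabla\varphi(c_j)$. Smoothness gives
$$
\langle\nabla\varphi(p),e\rangle\ge3R_j,\qquad\big(\varphi(p)-\varphi(c_j)\big)\langle y,e\rangle\ge-\tfrac12\|y\|^3.
$$
Since $\chi(a)\ge a$ and $0\le\chi'\le2$ on $[0,1]$,
$$
\langle\nabla\hat f(p),e\rangle\ge3\|y\|-\|y\|^2/R_j\ge2\|p-c_j\|.
$$

Suppose next that $p=(x,t)$ lies outside the balls. If $R(x)=0$, then $(x,0)$ is stationary and lies at distance $|t|=\|\nabla\hat f(p)\|$. Otherwise maximality gives an index $j$ with $\|x-b_j\|<R(x)+R_j$. Since $R$ is $\frac14$-Lipschitz, $R_j\le\frac53R(x)$. Therefore
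$$
\|p-c_j\|\le|t|+R(x)+2R_j\le|t|+\tfrac{13}{12}\|\nabla f(x)\|\le\tfrac32\|\nabla\hat f(p)\|.
$$
The residual of $\hat f$ is $\nabla\hat f/32$, so this is (ii). ∎

By Theorem 3(i), PIAG applied to the single component $\hat f$ from $(x_0,0)$ reproduces its iterates for $f$. Take $f(x)=\log(1+e^{-x})$, which has no stationary point. We obtain a problem on $\mathbb R^2$ satisfying A0–A4 on which these iterates fail to converge for every $\alpha>0$ and all bounded delays, since a limit would be stationary for $f$. Thus A5 cannot be removed from [13, Theorem 2].

Our last result shows that the condition $\kappa\ge\kappa_0$ cannot be removed from Theorem 2. The search direction below is a finite-difference analogue of the Hamiltonian direction $\nabla^2f\,\nabla f$ used in [4].

**Theorem 4.** *Let $h=0$. Assume A0, A1 and global A4 with $\kappa<\sqrt2$, and put $\gamma=2-\kappa^2$. There is a deterministic method that finds an $\varepsilon$-stationary point with at most*
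$$
C\gamma^{-4}\log\big(2+L\Delta/\varepsilon^2\big)
$$
*evaluations of $\nabla f$. With delays, it needs at most $\nu$ times as many iterations.*

*Proof.* By scaling, assume $L=1$. Let $z$ be stationary. The function $f+\frac12\|\cdot-z\|^2$ is convex, $2$-smooth and minimized at $z$. Hence, for all $p$,
$$
f(z)\le f(p)+\tfrac12\|p-z\|^2-\tfrac14\|p-z+\nabla f(p)\|^2.
$$
Fix $x$ and put $v=x-z$. Expanding the squares and dropping $-\frac14\|p-x+\nabla f(p)\|^2$ gives
$$
f(z)\le f(p)+\tfrac12\|p-x\|^2+\tfrac14\|v\|^2+\tfrac12\langle v,p-x-\nabla f(p)\rangle.
$$
Add the same inequality for $-f$ at a point $q$. With $w=p+q-2x+\nabla f(q)-\nabla f(p)$, we obtain
$$
\langle v,w\rangle\ge2\big(f(q)-f(p)\big)-\|p-x\|^2-\|q-x\|^2-\|v\|^2.\tag{16}
$$

Let $m=\lceil12/\gamma\rceil$. A *stage* starts at a point $x$ with $G=\|\nabla f(x)\|>0$ and sets $s=(1-1/m)G$. It ends as soon as it evaluates a gradient of norm at most $s$, and the next stage starts at that point. Until then it repeats the following round.

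1. From $x$, take $m$ normalized gradient descent steps of length $s/m$, ending at $p$.
2. From $x$, take $m$ normalized gradient ascent steps of length $s/m$, ending at $q$.
3. Replace $x$ by $x-\gamma w/32$.

At the start of the stage, use A4 to fix $z\in\mathcal X$ with $\|v\|\le\kappa G$. Consider a completed round that begins with $\|v\|\le\kappa G$. All its gradients have norm above $s$, so smoothness gives
$$
f(q)-f(p)\ge2s^2-s^2/m.
$$
Also $\|p-x\|\le s$, $\|q-x\|\le s$ and $\|w\|\le4G$. By (16),
$$
\langle v,w\rangle\ge\big[2(1-1/m)^3-\kappa^2\big]G^2\ge\gamma G^2/2.
$$
The update therefore decreases $\|v\|^2$ by at least $\gamma^2G^2/64$. In particular, it preserves $\|v\|\le\kappa G$.

A stage thus completes at most $128/\gamma^2$ rounds and uses $O(\gamma^{-3})$ gradients. Each stage multiplies the gradient norm by at most $1-1/m$, and $\|\nabla f(x_0)\|^2\le2\Delta$ by A0. This gives the stated count. With delays, the method waits for each answer before continuing. ∎

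## 4 Conclusion

For $\kappa$ above an absolute constant, the minimax complexity under the Luo–Tseng assumptions has order $T(\varepsilon)$ in (4), and PIAG with stepsize $1/(2L(\tau+1))$ attains it. The error bound helps only through the separation distance, and only at accuracies finer than $\sqrt{L\sigma}/\kappa$.

For smooth problems with a global error bound and no separation, the complexity is logarithmic in $1/\varepsilon$ when $\kappa<\sqrt2$ and has order $\varepsilon^{-2}$ when $\kappa\ge\kappa_0$. We have not located this transition, and our $\kappa_0$ is large. The lower bound also uses a dimension that grows with $T(\varepsilon)$. It does not address the subclass of [13] in which the negative curvature is much smaller than $L$.
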